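# A Short Proof of Partial Order Reduction for Action-Deterministic Security Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tools that check trace equivalence of security protocols rely on partial order reduction to limit the number of interleavings they explore. Baelde, Delaune and Hirschi introduced a compressed and a reduced semantics for this purpose. Their main result is that both characterise trace equivalence of consistently labelled, action-deterministic configurations, which must also be initial for the reduced semantics.

We give a short, self-contained proof for their full calculus, including replication. It replaces two rounds of permutation arguments by one greedy rescheduling of an execution, and it repairs a step of the original proof that fails for replicated processes. We assume that the attacker can build at least one message. The original proof uses this tacitly, and the result is false without it.

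## 1 Introduction

The privacy goals of a security protocol, such as anonymity or ballot secrecy, are usually stated as trace equivalences: two processes must look the same to an attacker who controls the network. A tool that checks this by enumerating executions meets a great many interleavings that differ in nothing essential.

Baelde, Delaune and Hirschi [4] addressed the problem with two partial order reduction (POR) techniques, now implemented in Apte and DeepSec [9]. Their *compressed* semantics runs processes in uninterrupted blocks, with inputs before outputs. Their *reduced* semantics also imposes a priority order on blocks, which can be overridden only by a dependency. They show that neither restriction changes trace equivalence of action-deterministic configurations. The proof first permutes actions to form blocks. It then studies block sequences modulo swaps and changes of recipes, and characterises their lexicographic normal forms.

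*Contributions.* We give a simpler proof of the two theorems of [4], numbered 18 and 26 there. Write $\approx$, $\approx_c$ and $\approx_r$ for ordinary, compressed and reduced trace equivalence. Let $A$ and $B$ be action-deterministic, and assume that the attacker can build some message.

- If $A$ and $B$ have the same labelled skeletons, then $A\approx B$ if and only if $A\approx_c B$ (Theorem 12).
- If $A$ and $B$ are initial, then $A\approx_c B$ if and only if $A\approx_r B$ (Theorem 15).

The steps of an execution form a forest, and the future blocks are already visible as pieces of that forest. We run these pieces again, each time choosing one that can start and whose input messages the attacker can already compute. There always is such a piece. Any choice gives a compressed execution, and choosing by priority gives a reduced one. No congruence on traces or lexicographic order is needed.

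Our rescheduling may exchange two sessions of the same replicated process. This is sometimes unavoidable, and the permutations of [4] do not allow it (Example 11).

*Outline.* Section 2 recalls the model. Section 3 adds labels and shows how executions can be replayed. Sections 4 and 5 treat compression and reduction. Section 6 compares the proof with earlier work, and Section 7 concludes. The semantics and equivalences are those of [4], but no result of that paper is used.

## 2 Model for security protocols

The calculus is a variant of the applied $\pi$-calculus [1] in which all communication goes through the attacker.

### 2.1 Syntax

We use channels $a,c$, private names $n$, variables $x$ and handles $w$. Terms are built over a signature and are taken modulo an equational theory. A *message* is a term over names, and a *recipe* is a term over handles. Processes are given by

$$P,Q ::= 0 \;\mid\; (P\,|\,Q) \;\mid\; \mathtt{in}(c,x).P \;\mid\; \mathtt{out}(c,u).P \;\mid\; \mathtt{if}\ u=v\ \mathtt{then}\ P\ \mathtt{else}\ Q \;\mid\; {!}^{a}_{\vec c,\vec n}P .$$

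The *replicated* process ${!}^{a}_{\vec c,\vec n}P$ opens sessions of $P$, each with new public channels $\vec c$ and new private names $\vec n$. Inputs, outputs and replicated processes are *guarded*. Their *heads* are $\mathtt{in}_c$, $\mathtt{out}_c$ and ${!}^a$ respectively.

Running processes have no free variables and are kept in normal form: outside guards, conditionals are evaluated, parallel compositions are flattened, and their null components are dropped. A process is therefore $0$, or guarded, or a composition $\Pi_{i=1}^k P_i$ of $k\ge2$ guarded processes.

### 2.2 Semantics

A *configuration* $A$ consists of a finite multiset of processes and a *frame* $\Phi(A)$, which maps handles to messages. In a configuration with frame $\Phi$, a step replaces one process as follows.

$$
\begin{array}{llll}
\text{process}&\text{action}&\text{replaced by}&\\ \hline
\mathtt{in}(c,x).P&\mathtt{in}(c,M)&P\{M\Phi/x\}&M\text{ is a recipe over }\mathrm{dom}(\Phi)\\
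\mathtt{out}(c,u).P&\mathtt{out}(c,w)&P&w\text{ is fresh, }w\mapsto u\text{ is added to }\Phi\\
{!}^{a}_{\vec c,\vec n}P&\mathtt{sess}(a,\vec c)&P,\ {!}^{a}_{\vec c,\vec n}P&\vec c,\vec n\text{ are fresh}\\
\Pi_{i=1}^kP_i&\tau&P_1,\dots,P_k&\\
0&\tau&\text{nothing}&
\end{array}
$$

We follow the usual convention on freshness. The handles, channels and names introduced along an execution are pairwise distinct and are not free in its starting configuration. When two configurations are compared, the new channels are free in neither.

Throughout, we assume that *a recipe is always available*: either the signature has a constant or the frames are non-empty. Thus every process can perform a step. Appendix A shows that the assumption cannot be dropped.

### 2.3 Equivalences

The *observable trace* of an execution is its sequence of input, output and session actions.

**Definition 1.** Two frames are *statically equivalent*, written $\Phi\sim\Psi$, if they have the same domain and $M\Phi=N\Phi\Leftrightarrow M\Psi=N\Psi$ for all recipes $M,N$ over it. A configuration *matches* an execution if it has an execution with the same observable trace and a statically equivalent final frame. We write $A\approx B$ if each of $A$ and $B$ matches all executions of the other.

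Static equivalence is preserved by restricting both frames to the same handles, and by bijectively renaming the names of either frame.

**Definition 2.** A configuration is *action-deterministic* if no configuration reachable from it contains two guarded processes with the same head.

## 3 Annotated semantics

From now on, each process of a configuration carries a *label* $\ell\in\mathbb N^*$, and the label of one process is never a prefix of the label of another. An action $[\alpha]^\ell$ carries the label of the process that performs it.

- After an input or an output, the continuation keeps the label $\ell$.
- A new session gets the label $\ell1$, and the replicated process moves to $\ell2$.
- The components of a parallel composition are sorted according to a fixed total order on heads, and get the labels $\ell1,\dots,\ell k$. The action is written $\mathtt{par}(\sigma_1,\dots,\sigma_k)$, where the $\sigma_i$ are the sorted heads.
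- The action that removes $0$ is written $\mathtt{zero}$.

These annotations preserve the condition on labels, and neither add nor remove executions. They are not part of the observable trace.

A step places processes only at extensions of its own label. Moreover, while a process waits at $\ell$, no step has a prefix of $\ell$ as its label. Hence:

> **(L)** The process at label $\ell$ was placed there by the latest step whose label is a prefix of $\ell$. If there is no such step, it has been there from the start.

Two labelled actions are *independent* if neither label is a prefix of the other, and neither action is an input whose recipe contains the handle output by the other.

### 3.1 Reachability

We call the steps of an execution its *events*. Each event is performed by an occurrence of a process, its *source*, and creates new occurrences, its *successors*. These are the continuation of an input or output, the new session of a $\mathtt{sess}$, or the components of a $\mathtt{par}$.

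A replicated process *remains the same occurrence* when it opens a session, although its label changes. Every other source is consumed by its event. The *parent* of an event is the event that created its source, if there is one. The events thus form a forest.

The labelled trace determines this forest. Indeed, given an event $e$, let $e'$ be the latest earlier event whose label $\ell'$ is a prefix of that of $e$, and apply (L). If there is no such $e'$, then $e$ has no parent. If $e'$ is a session and $e$ has label $\ell'2$, then the two share their source, hence their parent if any. Otherwise $e'$ is the parent of $e$.

**Example 3.** Take a constant $\mathsf{ok}$, no equations, and the empty frame. The process ${!}^a_{c,n}\,\mathtt{in}(c,x).\mathtt{out}(c,n).0$ at label $\ell$ has the trace

$$
\begin{aligned}
&[\mathtt{sess}(a,c_1)]^{\ell}.\ [\mathtt{sess}(a,c_2)]^{\ell2}.\ [\mathtt{in}(c_2,\mathsf{ok})]^{\ell21}.\ [\mathtt{out}(c_2,w)]^{\ell21}.\ [\mathtt{zero}]^{\ell21}.\\
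&[\mathtt{in}(c_1,w)]^{\ell1}.\ [\mathtt{out}(c_1,w')]^{\ell1}.\ [\mathtt{zero}]^{\ell1}.
\end{aligned}
$$

Its forest consists of two separate chains, one for each session. The two session actions are not independent, but neither is the parent of the other.

**Definition 4.** Let $\rho$ be an execution of $A$ with final frame $\Phi$. A *schedule* of $\rho$ is a list of distinct events of $\rho$, with a recipe for each listed input, such that:

- (a) the parent of each listed event, if any, is listed before it;
- (b) the recipe of each listed input uses only handles of $A$ and of outputs listed before it, and its value in $\Phi$ is the message that this input receives in $\rho$.

**Lemma 5 (Replay).** *A schedule can be executed from $A$, in its order and with its recipes, so that each event keeps its source, its successors and, up to label and recipe, its action. The frame reached is the restriction of $\Phi$ to the handles of $A$ and of the listed outputs.*

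*Proof.* We use induction on the list. Let $e$ be the next event. By (a), its source belongs to $A$ or has been created, and it is the same process as in $\rho$. It is still present, since either it is replicated or $e$ is the only event that consumes it.

If $e$ is an input, then by (b) its recipe can be used in the current frame and gives the same message as in $\rho$. If $e$ is an output or a session, we reuse the handle, channels and names that it introduces in $\rho$, whose freshness does not depend on the order of events. If $e$ is a $\mathtt{par}$, we sort the components as in $\rho$. In all cases, the successors and any output message are those of $\rho$. ∎

A *rearrangement* of $\rho$ is the replay of a schedule that lists all events of $\rho$. Applying Lemma 5 to a second configuration lets us undo a rearrangement there.

**Lemma 6 (Transfer).** *Let $\rho'$ be a rearrangement of an execution $\rho$ of $A$. Suppose that $B$ has an execution $\theta$ with the same labelled trace as $\rho'$ and a statically equivalent final frame. Then $B$ matches every prefix of $\rho$.*

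*Proof.* Let $\Phi$ be the final frame of $\rho$ and $\rho'$, and let $\Psi\sim\Phi$ be that of $\theta$. Since $\rho'$ and $\theta$ output the same handles, $A$ and $B$ start with the same handles. Identify the $k$-th event of $\theta$ with the $k$-th event of $\rho'$, and so with an event of $\rho$. The labelled trace determines parents, so they are the same in all three executions.

List the events of a prefix of $\rho$, with the order and the recipes that they have in $\rho$. We claim that this is a schedule of $\theta$. Condition (a) and the first half of (b) hold because $\rho$ is an execution. If an input has recipe $M$ in $\rho$ and recipe $M'$ in $\rho'$ and $\theta$, then $M\Phi=M'\Phi$. Hence $M\Psi=M'\Psi$, which is the second half of (b).

The replay of this schedule from $B$ has the same observable trace as the prefix. The two frames reached are the restrictions of $\Phi$ and $\Psi$ to the same handles. ∎

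### 3.2 Symmetries of trace equivalence

The *skeleton* of a process is the multiset of the heads of its guarded components. It is empty for $0$, a singleton for a guarded process, and larger for a parallel composition. This carries the same information as the skeleton of [4]. We write $\mathsf{skl}(A)$ for the set of *labelled skeletons* of $A$, that is, the pairs formed by the label and the skeleton of each process.

**Lemma 7 (Lockstep).** *Let $A$ and $B$ be action-deterministic, with $A\approx B$ and $\mathsf{skl}(A)=\mathsf{skl}(B)$. For every execution of $A$, there is an execution of $B$ with the same labelled trace such that, at every stage, the labelled skeletons are equal and the frames are statically equivalent.*

*Proof.* Let $C^\circ$ be obtained from a configuration $C$ by performing all $\mathtt{par}$ and $\mathtt{zero}$ steps and dropping labels. Let $H(C)$ be the multiset of heads in $C^\circ$. It is the sum of the skeletons of $C$.

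Along an execution of $A$, silent steps leave $C^\circ$ unchanged. An observable action determines which process of $C^\circ$ performs it, since $C^\circ$ is reachable and so has no repeated head. Thus $C^\circ$ depends only on the observable trace, up to the choice of fresh names. The same holds for $B$.

Suppose that $A$ and $B$ reach $A'$ and $B'$ with the same observable trace $t$. By this uniqueness, $A\approx B$ gives $\Phi(A')\sim\Phi(B')$. It also shows that $A'^\circ$ and $B'^\circ$ can perform the same actions, namely those $\alpha$ for which $t.\alpha$ is an observable trace of $A$, or equivalently of $B$. Since every guarded process can act, $H(A')=H(B')$.

We now build the execution of $B$ step by step. Assume also that $\mathsf{skl}(A')=\mathsf{skl}(B')$, and let $A'$ perform $[\alpha]^\ell$.

If $\alpha$ is silent, the skeleton at $\ell$ determines both $\alpha$ and the new labelled skeletons, so $B'$ can do the same.

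If $\alpha$ is observable, then $B'^\circ$ can perform it. Its only process with the right head is the one at $\ell$ in $B'$, so $B'$ can perform $[\alpha]^\ell$. Afterwards the skeletons agree at every label, except possibly that of the unique successor. Their sums $H$ agree by the argument above, so they agree at that label too. ∎

## 4 Compression

Input and session actions are *positive*, and $\mathtt{out}$, $\mathtt{par}$ and $\mathtt{zero}$ actions are *negative*. In the compressed semantics, one process may be *under focus*. Executions start without a focus. A configuration is *initial* if it has no focus and all its processes are inputs or replicated.

**Definition 8.** A *compressed* execution uses the following rules.

- **Start.** In an initial configuration, any process may perform a positive action $\alpha$, recorded as $\mathtt{foc}(\alpha)$. Its successor takes the focus.
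- **Pos.** If the process under focus is an input, it acts, and its successor keeps the focus.
- **Release.** If the process under focus is not an input, the focus is dropped. This is recorded as $[\mathtt{rel}]^\ell$, where $\ell$ is the label of that process.
- **Neg.** If there is no focus and some processes can perform negative actions, the one with the least labelled skeleton acts, for a fixed total order.

We write $A\approx_c B$ if every compressed trace of either configuration can be executed by the other in the compressed semantics, with statically equivalent final frames.

A compressed execution is thus an annotated execution with added marks $\mathtt{foc}$ and $\mathtt{rel}$. A *block* is a compressed trace leading from one initial configuration to the next.

### 4.1 Reachability

An execution is *complete* if only replicated processes remain at its end. Every execution extends to a complete one, since steps other than sessions decrease the number of symbols $\mathtt{in}$, $\mathtt{out}$, $|$ and $0$ in the configuration.

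Fix a complete execution $\rho$ of $A$. Each non-replicated occurrence is then the source of exactly one event. Call an event a *leader* if it is a session, or an input without a positive parent. Assign each event to the nearest leader among itself and its ancestors. The events assigned to one leader form a *group*, and the unassigned events form the *prelude*.

A positive event that is not a leader is an input, and it consumes the only successor of its positive parent. The pieces therefore have the following shape.

- The prelude consists of the negative events that have no positive ancestor.
- The positive events of a group form a chain, made of the leader followed by inputs. We call the last one the *pivot*. By completeness, its successor is not an input.
- The other events of a group are the negative events whose nearest positive ancestor is the pivot.

The only child of a positive event other than a pivot is the next event of its chain. In particular, *the parent of a leader is negative or is a pivot*.

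**Definition 9.** Suppose that the prelude and some groups have been replayed, and call the other groups *pending*. A pending group is *ready* if the parent of its leader, if any, has been replayed, and each message that the group receives in $\rho$ is the value of some recipe in the current frame.

**Lemma 10 (Progress).** *The following procedure never gets stuck, and produces a compressed rearrangement of $\rho$:*

> *Replay the prelude. Then, while some group is pending, choose any ready group and replay it as a block.*

*Up to recipes, the block depends only on the group and on the current label of its leader's source.*

*Proof.* Starting from $A$, whenever Neg selects an occurrence, we replay the event of $\rho$ that has this source, using Lemma 5. This replays exactly the prelude and ends in an initial configuration.

*A ready group can be replayed as a block.* Readiness provides the leader's parent and recipes for the inputs, so Lemma 5 applies to each event in turn. Start replays the leader, Pos replays the rest of the chain, and Release applies after the pivot. All other processes are inputs or replicated, so Neg then replays exactly the negative events of the group, and we reach an initial configuration. The labels in the block, and hence the choices of Neg, are determined by the group and its first label.

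*Some pending group is ready.* Take the pending group $G$ whose pivot $p$ comes first in $\rho$. Let $e$ be the parent of its leader, or an output whose handle occurs in one of its recipes in $\rho$. Then $e$ precedes $p$ in $\rho$, and $e$ is negative or is a pivot. So $e$ lies in the prelude, or in a group whose pivot is no later than $e$ and thus earlier than $p$. In both cases $e$ has been replayed. Hence $G$ is ready, with its original recipes. ∎

**Example 11.** The execution of Example 3 is complete, and its groups are its two chains. Only the group on $c_2$ is ready at first. The procedure therefore opens that session at label $\ell$, and later opens the session on $c_1$ at label $\ell2$.

Swapping independent labelled actions cannot compress this execution. The action $[\mathtt{sess}(a,c_1)]^\ell$ is independent of no other action, so it stays first. The focus then forces $\mathtt{in}(c_1,w)$ to come next, before $w$ exists. This contradicts Lemma 16 of [4], according to which such swaps suffice for every complete execution.

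### 4.2 Equivalence

**Theorem 12.** *Assume that a recipe is always available. For action-deterministic configurations $A$ and $B$ with $\mathsf{skl}(A)=\mathsf{skl}(B)$,*
$$A\approx B\iff A\approx_c B .$$

*Proof.* ($\Rightarrow$) Given a compressed execution of $A$, Lemma 7 provides an execution of $B$ with the same labelled actions, the same labelled skeletons and statically equivalent frames. The conditions of Definition 8 depend only on the labelled skeletons and on the label under focus. Hence the same marks make the execution of $B$ compressed. The argument is symmetric in $A$ and $B$.

($\Leftarrow$) Extend a given execution of $A$ to a complete one $\rho$. By Lemma 10, $\rho$ has a compressed rearrangement. By hypothesis, $B$ executes its trace and reaches a statically equivalent frame. By Lemma 6, $B$ matches the given execution. Again the argument is symmetric. ∎

## 5 Reduction

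We write $b\parallel b'$ if each action of the block $b$ is independent of each action of the block $b'$. Fix a strict partial order $\prec$ on blocks that ignores recipes and under which independent blocks are comparable.

A block $b$ is *authorised* after a sequence of blocks $\mathsf{tr}$, written $\mathsf{tr}\triangleright b$, according to the following recursion. The relation $\epsilon\triangleright b$ always holds, and

$$\mathsf{tr}.b_0\triangleright b\quad\text{if and only if}\quad b\not\parallel b_0,\ \text{ or }\ (b_0\prec b\text{ and }\mathsf{tr}\triangleright b).$$

A *variant* of $b$ in a frame $\Phi$ is obtained by replacing the recipes of $b$ with recipes over $\mathrm{dom}(\Phi)$ that have the same values in $\Phi$.

**Definition 13.** A compressed execution $b_1\dots b_m$ of an initial configuration, made of blocks, is *reduced* if $b_1\dots b_{i-1}\triangleright b'$ for every $i$ and every variant $b'$ of $b_i$ in the frame that precedes $b_i$. The relation $\approx_r$ is defined as $\approx_c$ is, with reduced executions on both sides.

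### 5.1 Reachability

The procedure of Lemma 10 leaves us free to choose among the ready groups. Using this freedom is enough to obtain a reduced execution.

**Lemma 14 (Greedy choice).** *Every complete execution of an initial configuration has a reduced rearrangement.*

*Proof.* The prelude is empty. Run the procedure of Lemma 10, choosing at each round a group whose block is $\prec$-minimal among those of the ready groups. This is possible because there are finitely many groups and $\prec$ ignores recipes. Let $b_1\dots b_m$ be the result.

Suppose that a variant $b'$ of $b_i$ is not authorised after $b_1\dots b_{i-1}$. Unfolding $\triangleright$, and using that independent blocks are comparable, we find $j<i$ such that

$$b'\parallel b_j,\ \dots,\ b'\parallel b_{i-1}\qquad\text{and}\qquad b'\prec b_j .$$

Let $G$ be the group of $b_i$, and let $\ell$ be the first label of $b_i$. By independence, no label in $b_j\dots b_{i-1}$ is a prefix of $\ell$. By (L), the source of the leader of $G$ was therefore already at $\ell$ before $b_j$. By independence again, the recipes of $b'$ use no handle output in $b_j\dots b_{i-1}$. So they compute the messages of $G$ in the frame that precedes $b_j$.

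Thus $G$ was ready at round $j$, and its block at that round was $b'$ up to recipes. Since $b'\prec b_j$, this contradicts the choice of $b_j$. ∎

### 5.2 Equivalence

**Theorem 15.** *Assume that a recipe is always available. For initial, action-deterministic configurations $A$ and $B$,*
$$A\approx_c B\iff A\approx_r B .$$
*Both hold exactly when $\mathsf{skl}(A)=\mathsf{skl}(B)$ and $A\approx B$.*

*Proof.* Every process of an initial configuration can start a block. A single block is a reduced trace, and its first action shows the label and the head of that process. So each of $A\approx_c B$ and $A\approx_r B$ implies $\mathsf{skl}(A)=\mathsf{skl}(B)$, which we may now assume. By Theorem 12, it remains to prove that $A\approx B\iff A\approx_r B$.

($\Rightarrow$) As in Theorem 12, $B$ follows any reduced execution of $A$ in the compressed semantics, with equal labelled skeletons and statically equivalent frames at every stage. The two executions therefore have the same blocks, and these blocks have the same variants. Since $\triangleright$ depends only on traces, the execution of $B$ is reduced. The argument is symmetric.

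($\Leftarrow$) Repeat the second half of the proof of Theorem 12, with Lemma 14 in place of Lemma 10. ∎

## 6 Related Work

We first compare our argument with the original one, then credit the classical ideas it uses, and finally mention later work on protocols.

### 6.1 The original proof

The closest work is [4], whose two theorems are supported by some twenty auxiliary statements. We keep two of its ideas. One is to extend executions to complete ones. The other is Lemma 7, which is its strong symmetry lemma (Lemma 13 there). Our proof condenses its comparison of enabled actions into a cancellation of multisets.

The proofs differ in how they show that the restricted semantics miss no attack. For compression, [4] repeatedly extracts a positive phase and permutes it to the front. For reduction, it defines a frame-dependent congruence on block sequences, proves that it preserves executions and is invariant under static equivalence, and identifies reduced traces with lexicographically minimal ones. Lemmas 10 and 14 replace both developments by one procedure.

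We do not reprove the characterisation of reduced traces as minimal ones, which expresses the optimality of the reduction and which our proof does not need. We also leave aside the optimisation for improper blocks and the symbolic implementation.

### 6.2 Classical POR and focusing

Viewing an execution as a causal order on events, as Lemma 5 does, is standard in concurrency theory [14]. Ordering groups by their pivots is an instance of Lipton's reduction [12]: positive events can be delayed, negative events can be advanced, and the pivot is the point at which the group takes effect. Compression itself comes from Andreoli's focusing [2]. Our choice of the earliest pivot does the work of the positive trunk argument of Miller and Saurin [13], which [4] adapts.

Repeatedly taking the least available element is the familiar way to compute the lexicographic normal forms of Anisimov and Knuth [3]. Here availability means that messages can be computed, which accounts for all changes of recipes at once. Finally, Lemma 7 belongs to a line of results showing that trace equivalence of determinate systems is a bisimulation [10, 7].

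### 6.3 Security applications

Baelde, Delaune and Hirschi carry their techniques through to the symbolic semantics of Apte in [5], for simple processes without replication. That paper explicitly assumes a public constant. In [6] they obtain a different reduction, based on persistent and sleep sets, which needs no action-determinism and again excludes replication. The techniques of [4] are also developed in Hirschi's thesis [11], and adapted to equivalence by session by Cheval, Kremer and Rakotonirina [8]. Our detailed comparison, including Example 11, concerns only the arXiv text of [4].

## 7 Conclusion

Both theorems of [4] follow from replaying an execution group by group, in greedy order. Action-determinism enters only through Lemma 7. In particular, the proofs that $\approx_c$ and $\approx_r$ imply $\approx$ do not use it.

The argument relies on two features of the calculus: each event has a single source, and the attacker never loses knowledge. Private communication would give an event two sources, and it would be interesting to know which notion of group is suitable there.

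## A The need for a recipe

Take a signature without constants, and distinct channels $a$ and $a'$. Consider three configurations with empty frames, each made of one process at the same label:

$$A:\ {!}^a_c\,\mathtt{in}(c,x).0\qquad\qquad B:\ {!}^a_c\,0\qquad\qquad C:\ {!}^{a'}_c\,\mathtt{in}(c,x).0 .$$

All three are initial and action-deterministic, and none can ever perform an input.

We have $\mathsf{skl}(A)=\mathsf{skl}(B)$, and $A\approx B$ because the only observable actions of either are sessions on $a$. However, $B$ can release the focus after opening a session and $A$ cannot, so $A\not\approx_c B$.

Neither $A$ nor $C$ can finish a block, so $A\approx_r C$. However, only $A$ can perform $\mathtt{foc}(\mathtt{sess}(a,c))$, so $A\not\approx_c C$.

Hence both theorems fail if no recipe is available.
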